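# A Berry–Esseen Theorem for Random Variables under Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition $n$ independent random vectors on $m$ constraints $\sum_j V_j(X_j)=an\in\mathbb R^m$, which may be nonlinear and non-convex. We assume that, in the associated canonical ensemble, all standardized one-dimensional projections of the $V_j(X_j)$ have uniformly exponential tails and uniform polynomial Fourier decay, with matching conditions on the statistic. If one explicit covariance parameter is below a small constant, weighted sums satisfy a Berry–Esseen bound whose constant does not depend on $m$. For identically distributed summands this allows $m\le cn$ constraints, with the classical rate $n^{-1/2}$ for equal weights and non-degenerate variance. For balanced systems with summands of rank $r$ it allows $m\le cr^{1/3}n^{2/3}$, and examples with quadratic constraints show that this order is optimal. The proof represents an oscillatory $m$-dimensional Fourier integral by a contracting diffusion in $\mathbb C^m$.

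## 1. Introduction and Statement of Main Results

By the Berry–Esseen theorem, a standardized sum of $n$ i.i.d. random variables with finite third moment is within $O(n^{-1/2})$ of the normal law. Cromwell and Venker [6] showed that asymptotic normality of weighted sums survives conditioning on one curved constraint, and Gamboa and Venker [7] treated a fixed number of linear constraints. We ask how many constraints the central limit theorem can bear. Thus we study

$$V(X):=\sum_{j=1}^nV_j(X_j)=an,\qquad a\in\mathbb R^m,\tag{1.1}$$

where $m$ may be as large as a constant multiple of $n$.

The usual route to a conditional limit theorem is a Gaussian approximation of the density of $V(X)$. This route closes at $m\approx\sqrt n$, because even at the mean the approximation can be wrong by a factor $e^{cm^2/n}$. We show that the conditional limit theorem holds far beyond this point, and we determine up to a constant where it ends.

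Let $\nu_j$ be Borel measures on $\mathbb R^{d_j}$, for instance $\nu_j=f_j\,dx$, and put $\nu=\bigotimes_j\nu_j$. Let $V_j:\mathbb R^{d_j}\to\mathbb R^m$ and $g_j:\mathbb R^{d_j}\to\mathbb R$ be continuous. All these objects may depend on $n$. As in [6], the soft constraint ensemble and the canonical ensemble are

$$dP_{n,\mathrm{SC}}=\frac{e^{-\frac\gamma n|V-an|^2}}{Z_{n,\mathrm{SC}}}\,d\nu\quad(\gamma>0),\qquad dP_{n,\beta}=\frac{e^{-\beta\cdot V}}{Z_{n,\beta}}\,d\nu\quad(\beta\in\mathbb R^m).$$

We define the microcanonical ensemble $P_n$ as the weak limit of $P_{n,\mathrm{SC}}$ as $\gamma\to\infty$, and its partition function as $Z_n=\lim_{\gamma\to\infty}(\gamma/\pi n)^{m/2}Z_{n,\mathrm{SC}}$. Existence of these limits is part of our result. If the $f_j$ are continuous, $V$ is proper and $C^1$, and $an$ is a regular value, then by the coarea formula $P_n$ has density proportional to $\det(DV\,DV^T)^{-1/2}\prod_jf_j$ with respect to Hausdorff measure on the surface (1.1).

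**Assumptions.** There are $\beta\in\mathbb R^m$ with $0<Z_{n,\beta}<\infty$ and $K\ge3$ such that the following holds under $P_{n,\beta}$. Here $j$ is arbitrary, and $H$ is any variable of the form $s\cdot(V_j(X_j)-\mathbb E_{n,\beta}V_j(X_j))$, $s\in\mathbb R^m$, with variance one.

1. **(Constraint in expectation)** $\mathbb E_{n,\beta}V(X)=an$, and $\Sigma:=\operatorname{Cov}_{n,\beta}V(X)$ is invertible.
2. **(Tails)** $\mathbb E_{n,\beta}e^{|H|/K}\le K$ and $\mathbb E_{n,\beta}e^{|g_j(X_j)-\mathbb E_{n,\beta}g_j(X_j)|/K}\le K$.
3. **(Fourier decay)** $|\mathbb E_{n,\beta}e^{itH+iug_j(X_j)}|\le K|t|^{-1/K}$ for all real $t\neq0$ and $u\in[-1/K,1/K]$.

The influence of a single coordinate on the constraints is measured by

$$\Gamma_j:=\Sigma^{-1/2}\operatorname{Cov}_{n,\beta}(V_j(X_j))\,\Sigma^{-1/2},\qquad \sum_j\Gamma_j=I_m.$$

With $\|\cdot\|$ the operator norm, set

$$\varepsilon:=\max_j\operatorname{tr}\Gamma_j,\qquad\omega:=\max_j\|\Gamma_j\|,\qquad\eta:=m\varepsilon\omega.$$

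For $\lambda\in\mathbb R^n$ with $\|\lambda\|_2=1$ we consider $W:=\sum_j\lambda_jg_j(X_j)$, and put

$$L:=\|\lambda\|_{\max}+\sqrt\omega,\qquad\sigma^2:=\operatorname{Var}_{n,\beta}W-\big|\Sigma^{-1/2}\operatorname{Cov}_{n,\beta}(V(X),W)\big|^2.$$

Our first result concerns the hard constraints.

**Theorem 1.1.** *There are $\eta_0>0$ and $C<\infty$, depending only on $K$, such that the following holds. Let Assumptions 1–3 be satisfied and let $\eta\le\eta_0$. Then $P_n$ and $Z_n$ exist. For every unit vector $\lambda$, with $v^2:=\operatorname{Var}_nW$, we have:*

*(a) If $v>0$, then with $\Phi$ the standard normal distribution function,*

$$\sup_x\Big|P_n\Big(\frac{W-\mathbb E_nW}{v}\le x\Big)-\Phi(x)\Big|\le\frac{CL}{v^3}.$$

*For $k\ge2$, the $k$-th cumulant of $W$ under $P_n$ has modulus at most $C^kk!\,L^{k-2}$.*

*(b) $|v^2-\sigma^2|\le C\eta^{1/4}$ and $|\mathbb E_nW-\mathbb E_{n,\beta}W|\le C\sqrt{m\varepsilon}$.*

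*(c) $Z_n=Z_{n,\beta}\,e^{n\beta\cdot a}\det(2\pi\Sigma)^{-1/2}e^{\Delta}$ with $|\Delta|\le Cm\varepsilon$.*

The soft constraints behave in the same way, uniformly in their strength.

**Theorem 1.2.** *Let $\gamma>0$, let $\mathbb E_{n,\beta}V(X)=n(a+\beta/(2\gamma))$, and let Assumptions 2 and 3 hold. Define $\Gamma_j,\varepsilon,\omega,\eta,L,\sigma$ using $\Sigma:=\operatorname{Cov}_{n,\beta}V(X)+\frac n{2\gamma}I_m$. If $0<\eta\le\eta_0$, then (a) and (b) hold for $P_{n,\mathrm{SC}}$ in place of $P_n$, with the same constants.*

Call a family of systems *balanced of rank $r$* if all $\Gamma_j$ have rank at most $r$, $\varepsilon=O(m/n)$ and $\omega=O(m/(rn))$. These are the smallest orders compatible with $\sum_j\Gamma_j=I_m$. Then $\eta=O(m^3/(rn^2))$, so Theorem 1.1 allows

$$m\le c\,r^{1/3}n^{2/3}.$$

This order cannot be improved for any $r$.

**Theorem 1.3.** *Let $k\to\infty$ and let $r=r_k$ be integers with $1\le r\le k/2-1$. There are balanced systems of rank $r$, with standard Gaussian $\nu_j$, quadratic $V_j$ and linear $g_j$, which satisfy Assumptions 1–3 with an absolute constant $K$ and have $m^3\asymp rn^2$ and $\eta\le5$, with the following property. For suitable unit vectors $\lambda$ we have $L\to0$ and $\sigma=1$, but under $P_n$ no affine normalization of $W$ converges to $\mathcal N(0,1)$.*

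**Remark 1.4.**

1. If $\eta\to0$, $\|\lambda\|_{\max}\to0$ and $\liminf\sigma>0$, then $(W-\mathbb E_nW)/\sigma\to\mathcal N(0,1)$. If also $m\varepsilon\to0$, one may center at $\mathbb E_{n,\beta}W$, as is done for $m=1$ in [6].
2. Both corrections in (b) occur. Let $X_j=(x_j,y_j)$ be standard Gaussian in $\mathbb R\times\mathbb R^m$, let $V_j=x_jy_j$ and $a=0$, and take $W=n^{-1/2}\sum_jx_j^2$. Under $P_n$, the sum $\sum_jx_j^2$ is $\chi^2_{n-m}$ distributed. So the mean moves by $m/\sqrt n=\sqrt{m\varepsilon}$, and $v^2=(1-m/n)\sigma^2$.
3. For $m=1$, the paper [6] needs only third moments, and decay for a positive proportion of the coordinates. Our assumptions are stronger in these respects, and we assume that $\beta$ exists. For growing rank, uniformity over all $H$ is a real restriction. It fails, for example, for the first $m$ trigonometric monomials of a uniform point on the circle.

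**Examples 1.5.**

(1) **(Intersections of non-convex surfaces)** Let $g_j(x)=x$ and $V_j(x)=v_j(x)A_j$ with $A_j\in\mathbb R^m$. Let the scalar functions $v_j,f_j$ satisfy Assumptions 1.1–1.3 and 2.1 of [6] for every $j$, as the double well $(x^2-1)^2$ with $f_j=1$ does. Suppose that Assumption 1 holds with all $\beta\cdot A_j$ in a fixed compact subset of $(\beta_0,\infty)$, where $\beta_0$ is as in [6], and that the $X_j$ have uniformly exponential tails.

Then Assumptions 2 and 3 and the bound $\sigma\ge c$ follow from these hypotheses, [6, Lemma 2.5] and the proof of [6, Lemma 3.2]. Here $r=1$, so a balanced system may have $cn^{2/3}$ constraints.

(2) **(Identical distributions)** If the $V_j(X_j)$ are identically distributed, then $\Gamma_j=I_m/n$ and $\eta=(m/n)^2$. Under Assumptions 1–3, Theorem 1.1 applies for all $m\le\sqrt{\eta_0}\,n$, and $L=2n^{-1/2}$ for equal weights.

(3) **(Tight frames)** Let the $X_j$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, $d\ge2$, and impose $\sum_jX_jX_j^T=nI_d$. These are $m=d(d+1)/2-1$ constraints, with $\beta=0$. For 1-Lipschitz $g_j$ the assumptions hold with an absolute $K$, so Theorem 1.1 applies whenever $n\ge Cd^2$.

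To check this, let $Q(x)=x^TAx$, where $A$ is symmetric with $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=1$. Then $\operatorname{Var}Q=2d/(d+2)\in[1,2]$. By Jensen's inequality, the absolute moments of $Q$ are at most those of the corresponding Gaussian form. Together with concentration on the sphere, this gives Assumption 2.

For Assumption 3, pair the $l$-th largest eigenvalue of $A$ with the $l$-th smallest. Their differences $b_l$ satisfy $\sum_lb_l^2\ge1$, by comparison with a median eigenvalue. In polar coordinates $(\rho_l,\vartheta_l)$ on the corresponding planes, the spherical gradient satisfies $|\nabla Q|^2\ge\sum_lb_l^2\rho_l^2\sin^2(2\vartheta_l)$. Jensen's inequality therefore gives $\mathbb E|\nabla Q|^{-1/2}\le C$. Also $\Delta Q=-2Q$ and $\|\operatorname{Hess}Q\|\le4$. For $0<\kappa\le1$, insert

$$1=\frac{\kappa^2}{\kappa^2+|\nabla Q|^2}+\frac{|\nabla Q|^2}{\kappa^2+|\nabla Q|^2}$$

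and integrate the second term by parts. This gives $|\mathbb Ee^{itQ+iug_j}|\le C(\kappa^{1/2}+\kappa^{-2}|t|^{-1})$ for $|u|\le1$. For $|t|\ge1$ take $\kappa=|t|^{-2/5}$.

### Related results

For a fixed number of constraints, the Fourier formula for conditional laws is due to Bartlett [3], and the variance $\sigma^2$ appears in [12] and [8]. We take the framework, including the passage from soft to hard constraints, from [6].

For growing $m$, the closest results concern densities. Barvinok and Hartigan [4] give Gaussian approximations for volumes of polytopes, and Barvinok and Rudelson [5] estimate such volumes within a factor $C^m$. Improving on Tang and Reid [15], Katsevich [9] bounds the relative error of the saddlepoint approximation by a term of order $m^2/n$, provided this quantity is small. He also gives sufficient conditions in terms of one-dimensional marginals. Theorem 1.1(c) gives this order for the logarithmic error throughout $m\le cn$ in the identically distributed case. Katsevich and Katsevich [10] pass the barrier $m\approx\sqrt n$ for Laplace integrals with real exponent, where there is no cancellation.

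Our tool against cancellation is the complex Langevin equation, proposed as a simulation method by Parisi [14] and Klauder [11]. Its formal justification by partial integration, and the danger of boundary terms, are discussed in [1]. Proposition 3.3 is a rigorous version for our integrals, with errors smaller than the cancellation. Deducing normality from a zero-free region is also an established idea; see [13].

Section 2 expresses $P_n$ through a Fourier integral. Section 3 localizes this integral and represents it by a diffusion. The theorems are proved in Section 4.

## 2. A Representation Formula for $P_n$

Throughout Sections 2 and 3, Assumptions 1–3 are in force. Expectations without subscript refer to $P_{n,\beta}$ or to auxiliary variables. On $\mathbb C^m$, the product $z\cdot z'$ is bilinear and $|z|$ is the Hermitian norm. Constants $c,C>0$ depend only on $K$.

Put $Y_j:=\Sigma^{-1/2}(V_j(X_j)-\mathbb EV_j(X_j))$ and $S:=\sum_jY_j$, so that (1.1) reads $S=0$. The seminorms $|z|_j:=|\Gamma_j^{1/2}z|$ satisfy

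$$\sum_j|z|_j^2=|z|^2,\qquad|z|_j^2\le\omega|z|^2.$$

We remove from $W$ its regression on $S$. Let

$$\theta:=\mathbb E[WS],\qquad U_j:=\lambda_j\big(g_j(X_j)-\mathbb Eg_j(X_j)\big)-\theta\cdot Y_j,\qquad\ell_j:=|\lambda_j|+|\theta|_j.$$

Then $U:=\sum_jU_j$ equals $W-\mathbb E_{n,\beta}W$ on $\{S=0\}$. Bessel's inequality gives $|\theta|^2\le\operatorname{Var}W\le C$, and hence

$$\sum_j\mathbb E[U_jY_j]=0,\qquad\sum_j\mathbb EU_j^2=\sigma^2\le C,\qquad\sum_j\ell_j^2\le C,\qquad\ell_j\le CL.\tag{2.1}$$

We use one small parameter $\delta>0$. It will be decreased finitely many times, depending only on $K$, and the constants $c,C$ do not depend on it until it is fixed in Section 4. We assume

$$\eta\le\delta^{16},\qquad\zeta\in\mathbb D:=\{\zeta\in\mathbb C:|\zeta|<\delta^2/L\}.$$

Since $\omega\le\varepsilon\le m\omega$, we have $\varepsilon^2\le\eta$ and $m\omega^2\le\eta$. Therefore

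$$\omega\le\varepsilon\le\delta^8,\qquad m\le\omega^{-2},\qquad m\varepsilon+|\zeta|^2+\log(1/\omega)\le3\delta^4/\omega.\tag{2.2}$$

Call a quantity *moderate* if its modulus is at most $e^{C\delta^4/\omega}$, and *negligible* if its modulus is at most $e^{-c\delta^2/\omega}$. By (2.2), $m$, $1/\omega$ and $e^{C(m\varepsilon+|\zeta|^2)}$ are moderate. For small $\delta$, a moderate multiple of a negligible quantity is negligible, and negligible quantities are at most $\omega$. We write $\mathrm{negl}$ for a negligible term.

Define

$$\phi_j(z,\zeta):=\mathbb Ee^{iz\cdot Y_j+\zeta U_j},\qquad I(\zeta):=(2\pi)^{-m/2}\int_{\mathbb R^m}\prod_j\phi_j(s,\zeta)\,ds.$$

**Proposition 2.1.** *The integral $I(\zeta)$ converges absolutely for $\zeta\in\mathbb D$, and $I(0)\ge0$. If $I(0)\neq0$, then $P_n$ and $Z_n$ exist, and*

$$\mathbb E_ne^{\zeta(W-\mathbb E_{n,\beta}W)}=\frac{I(\zeta)}{I(0)},\qquad Z_n=Z_{n,\beta}\,e^{n\beta\cdot a}\det(2\pi\Sigma)^{-1/2}I(0).$$

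The proof needs two lemmas, which are used again later. For $p=(z,\zeta)\in\mathbb C^{m+1}$ write $|p|_j^2:=|z|_j^2+\ell_j^2|\zeta|^2$, so that $\sum_j|p|_j^2\le C|p|^2$.

**Lemma 2.2.** *There are $r_0,K_1>0$, depending only on $K$, with the following properties.*

*(a) For $|p|_j\le r_0$,*

$$\phi_j(p)=\exp\Big(\tfrac12\mathbb E(iz\cdot Y_j+\zeta U_j)^2+R_j(p)\Big),$$

*where $R_j$ is holomorphic, $R_j(0)=0$, and*

$$|DR_j(p)[p']|\le C|p|_j^2|p'|_j,\qquad|D^2R_j(p)[p',p'']|\le C|p|_j|p'|_j|p''|_j.$$

*For real $s$ we have $R_j(-s,0)=\overline{R_j(s,0)}$ and $|\operatorname{Re}R_j(s,\zeta)|\le C(|s|_j^4+\ell_j^2|\zeta|^2)$.*

*(b) Let $\psi(x):=(1+K_1x^2)^{-1/(2K_1)}$. For $\zeta\in\mathbb D$ there is $y_j\in\mathbb R^m$ with $|y_j|\le C\ell_j|\zeta|\le1$ such that*

$$|\phi_j(s,\zeta)|\le e^{C\ell_j^2|\zeta|^2}\,\psi\big(|\Gamma_j^{1/2}s+y_j|\big)\qquad\text{for all }s\in\mathbb R^m.$$

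*Proof.* (a) By Assumption 2 there is $r_0\le1/K$ such that $\mathbb E|e^{iz\cdot Y_j+\zeta U_j}-1|\le\frac12$ for $|p|_j\le4r_0$. There $R_j$ is holomorphic and bounded, and it vanishes to third order at $0$. The Schwarz lemma on complex lines gives $|R_j(p)|\le C|p|_j^3$, and Cauchy's estimates give the bounds on the derivatives.

The symmetry is inherited from $\phi_j$. It shows that $\operatorname{Re}R_j(s,0)$ is the even part of $R_j(s,0)$, hence $O(|s|_j^4)$. Finally,

$$|R_j(s,\zeta)-R_j(s,0)|\le C\ell_j|\zeta|\,|(s,\zeta)|_j^2\le C(|s|_j^4+\ell_j^2|\zeta|^2).$$

(b) Put $h:=\ell_j|\zeta|\le C\delta^2$. By the Cauchy–Schwarz inequality there is $y_j$ with $|y_j|\le Ch$ and

$$y_j\cdot\Gamma_j^{1/2}s=\operatorname{Im}\zeta\;\mathbb E[U_j\,s\cdot Y_j]\qquad\text{for all }s.$$

Let $x:=|\Gamma_j^{1/2}s+y_j|$. We distinguish three ranges.

*Small $x$.* For $x\le r_0/2$, part (a) gives $\log|\phi_j|\le-x^2/2+C_1x^4+Ch^2$. Fix $r_1\le r_0/2$ with $4C_1r_1^2\le1$. From $\log(1+t)\le t/\sqrt{1+t}$ we get $\log\psi(x)\ge-x^2/2+C_1x^4$ for $x\le r_1$, provided $K_1\ge12C_1$.

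*Large $x$.* Let $|s|_j\ge2$. The function $\zeta'\mapsto\phi_j(s,\zeta')$ is bounded by $2$ on the disc $\ell_j|\zeta'|\le r_0$. On the imaginary diameter it is at most $C|s|_j^{-1/K}$, by Assumption 3. The two-constants theorem on the two half-discs gives $|\phi_j(s,\zeta)|\le C|s|_j^{-c}$ for $h\le r_0/2$. Hence there is $r_2\ge3$ with $|\phi_j|\le\frac12x^{-c/2}$ for $x\ge r_2$. This is at most $\psi(x)$ if $K_1\ge2/c$.

*Intermediate $x$.* For $r_1\le x\le r_2$ we have $|s|_j\ge r_1/2$. Every characteristic function satisfies $1-|\phi(2s)|^2\le4(1-|\phi(s)|^2)$. Iterating this and using Assumption 3 gives $|\phi_j(s,0)|\le1-2c$. Thus $|\phi_j(s,\zeta)|\le1-2c+Ch\le1-c$, which is at most $\psi(r_2)\le\psi(x)$ for large $K_1$. ∎

**Lemma 2.3.** *Let $A_j$ be positive semidefinite $k\times k$ matrices with $\sum_jA_j=I_k$ and $\operatorname{tr}A_j\le\kappa\le1/(4K_1)$. Then*

$$\int_{\mathbb R^k}\prod_j\psi(|A_j^{1/2}s|)\,ds\le(2\pi)^{k/2}e^{Ck\kappa}.$$

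*Proof.* We use the geometric Brascamp–Lieb inequality [2]: if unit vectors $e_i$ and numbers $c_i>0$ satisfy $\sum_ic_ie_ie_i^T=I_k$, then $\int\prod_iF(e_i\cdot s)^{c_i}ds\le(\int F)^k$ for integrable $F\ge0$.

Diagonalize $A_j=\sum_ic_{ji}e_{ji}e_{ji}^T$. Since $\sum_ic_{ji}/\kappa\le1$, concavity of $t\mapsto\log(1+t)$ gives

$$\psi(|A_j^{1/2}s|)\le\prod_iF(e_{ji}\cdot s)^{c_{ji}},\qquad F(t):=(1+K_1\kappa t^2)^{-1/(2K_1\kappa)}.$$

With $b:=1/(2K_1\kappa)$, we have $\int F=\sqrt{2\pi b}\;\Gamma(b-\frac12)/\Gamma(b)=\sqrt{2\pi}\,(1+O(\kappa))$. ∎

We will also use the matrix Chernoff bound [16]. For independent positive semidefinite $m\times m$ matrices $A_j$ with $\|A_j\|\le\omega$ and $\sum_j\mathbb EA_j=\kappa I_m$, it gives

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jA_j\Big)\le\kappa/2\Big)\le me^{-\kappa/(8\omega)}.\tag{2.3}$$

*Proof of Proposition 2.1.* Absolute convergence follows from the two lemmas, because $\psi(|x+y|)\le C\psi(|x|)$ for $|y|\le1$.

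Completing the square shows that $dP_{n,\mathrm{SC}}=q_\gamma(S)\,dP_{n,\beta}/\mathbb Eq_\gamma(S)$, where $q_\gamma$ is a Gaussian density tending to the point mass at $0$ as $\gamma\to\infty$. It also shows that

$$(\gamma/\pi n)^{m/2}Z_{n,\mathrm{SC}}=Z_{n,\beta}\,e^{n\beta\cdot a+n|\beta|^2/(4\gamma)}(\det\Sigma)^{-1/2}\,\mathbb Eq_\gamma(S).$$

Fourier inversion and dominated convergence give

$$\mathbb E[e^{\zeta U}q_\gamma(S)]\to(2\pi)^{-m/2}I(\zeta).\tag{2.4}$$

This proves $I(0)\ge0$ and the formula for $Z_n$.

Now let $I(0)>0$. If an index set $B$ satisfies $\sum_{j\in B}\Gamma_j\succeq I_m/4$, then $\sum_{j\in B}Y_j$ has a bounded density. Indeed, after a linear change of variables Lemma 2.3 applies with $\kappa=4\varepsilon$, so the characteristic function is integrable.

Taking for $B$ all indices but one, we see that for large $\gamma$ each marginal of $P_{n,\mathrm{SC}}$ is bounded by a fixed multiple of the corresponding marginal of $P_{n,\beta}$. This gives tightness.

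By (2.3), applied to a uniformly random subset, there is a set $B$ such that both $B$ and its complement have the above property. For a product $h=\prod_jh_j(X_j)$ of bounded continuous functions, the measure $\mathbb E[h;S\in\cdot\,]$ is then a convolution of two measures with bounded integrable densities. It therefore has a bounded continuous density, and $\mathbb E[hq_\gamma(S)]$ converges. So the weak limit $P_n$ exists.

It is carried by $\{S=0\}$, since $q_\gamma\to0$ uniformly away from $0$. Finally, (2.4) for real $\zeta$ provides the uniform integrability needed to pass to the limit in the moment generating function. ∎

## 3. Auxiliary lemmas

The integral of $\prod_j|\phi_j|$ can exceed the integral of $\prod_j\phi_j$ by a factor $e^{cm\varepsilon}$. We can therefore discard only terms that are negligible in the sense of Section 2. We first find the relevant frequencies. Put

$$N(z):=\sum_j|z|_j^4,\qquad\|z\|_*:=\max\Big\{\max_j|z|_j,\ (\omega N(z))^{1/4}\Big\}.$$

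This is a norm on $\mathbb C^m$, and $\|z\|_*\le\sqrt\omega\,|z|$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, with law $\mathcal N$.

**Lemma 3.1.** *We have $\mathbb EN(\xi)\le3m\varepsilon$. For each $\kappa>0$ depending only on $K$, the probability $\mathbb P(\|\xi\|_*\ge\kappa\delta)$ is negligible.*

*Proof.* Let $\varepsilon_j:=\operatorname{tr}\Gamma_j$. The first claim follows from $\mathbb E|\xi|_j^4\le3\varepsilon_j^2$ and $\sum_j\varepsilon_j=m$. It implies $\mathbb E(\omega N(\xi))^{1/4}\le(3\eta)^{1/4}$.

Let $q:=\omega^{-1/2}$. Gaussian concentration gives

$$(\mathbb E|\xi|_j^q)^{1/q}\le\sqrt{\varepsilon_j}+C\sqrt{q\|\Gamma_j\|}\le C\min\{\eta^{1/8},\sqrt{q\varepsilon_j}\}.$$

Hence $\sum_j\mathbb E|\xi|_j^q\le qm\eta^{-1/4}(C\eta^{1/8})^q$. As $qm\eta^{-1/4}\le q^6$, we obtain $\mathbb E\|\xi\|_*\le C\eta^{1/8}\le C\delta^2$. The norm is $\sqrt\omega$-Lipschitz, so for small $\delta$ Gaussian concentration bounds the probability by $e^{-\kappa^2\delta^2/(8\omega)}$. ∎

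Let $\mathcal D:=\{z\in\mathbb C^m:\|z\|_*<7\delta\}$ and $R:=\sum_jR_j$. By (2.1), on $\mathcal D\times\mathbb D$,

$$\prod_j\phi_j(z,\zeta)=\exp\Big(-\tfrac12z\cdot z+\tfrac12\sigma^2\zeta^2+R(z,\zeta)\Big).\tag{3.1}$$

Lemma 2.2(a) and the Cauchy–Schwarz inequality give the following bounds on this set, with derivatives taken in all $m+1$ variables:

$$|\nabla R|\le C\big(\sqrt{N(z)}+L|\zeta|^2\big)\le\frac{C\delta^2}{\sqrt\omega}\le\frac\delta{\sqrt\omega},\qquad\|\nabla^2R\|\le C\delta\le\frac12.\tag{3.2}$$

For real $s\in\mathcal D$ we also have

$$|\operatorname{Re}R(s,\zeta)|\le C(N(s)+|\zeta|^2)\le C\delta^4/\omega.\tag{3.3}$$

The cutoff $\chi(s):=\min\{1,(2-\|s\|_*/\delta)_+\}$ is 1-Lipschitz and compactly supported. For $\alpha\in[0,1]$ define

$$J(\alpha,\zeta):=\int\chi(s)\,e^{\alpha R(s,\zeta)}\,d\mathcal N(s).$$

**Lemma 3.2.** *Uniformly in $\zeta\in\mathbb D$, $I(\zeta)=e^{\sigma^2\zeta^2/2}J(1,\zeta)+\mathrm{negl}$.*

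*Proof.* By (3.1) and Lemma 2.2(b), it suffices to show that

$$A:=(2\pi)^{-m/2}\int_{\|s\|_*>\delta}\prod_j\psi\big(|\Gamma_j^{1/2}s+y_j|\big)\,ds$$

is negligible. Let $\tau_j$ be independent Gamma variables with shape $1/(2K_1)$ and mean one, independent of $\xi$. Then $\psi(x)=\mathbb Ee^{-\tau_jx^2/2}$. Put $G:=\sum_j\tau_j\Gamma_j$. Completing the square gives a random vector $s_\tau$ such that

$$\sum_j\tau_j|\Gamma_j^{1/2}s+y_j|^2\ge(s-s_\tau)\cdot G(s-s_\tau)\qquad\text{for all }s\in\mathbb R^m.\tag{3.4}$$

Integrating in $s$ and applying the Cauchy–Schwarz inequality, we get

$$A^2\le\mathbb E[\det G^{-1}]\;\mathbb P\big(\|s_\tau+G^{-1/2}\xi\|_*>\delta\big).$$

The first factor equals

$$(2\pi)^{-m}\int_{\mathbb R^{2m}}\prod_j\psi\Big(\sqrt{|s|_j^2+|s'|_j^2}\Big)\,ds\,ds'.$$

By Lemma 2.3, applied to $\Gamma_j\oplus\Gamma_j$, it is at most $e^{Cm\varepsilon}$, which is moderate.

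For the second factor, apply (2.3) to $\min(\tau_j,1)\Gamma_j$. It shows that $G\succeq c_1I_m$ outside an event of negligible probability, where $c_1=c_1(K)>0$. For such $G$, Anderson's inequality gives

$$\mathbb P\big(\|G^{-1/2}\xi\|_*>\delta/2\mid G\big)\le\mathbb P\big(\|\xi\|_*>\sqrt{c_1}\,\delta/2\big),$$

which is negligible by Lemma 3.1. For such $G$, (3.4) at $s=0$ also gives $c_1\|s_\tau\|_*^2\le\omega\sum_j\tau_j|y_j|^2$. Since $|y_j|\le1$,

$$\mathbb E\exp\Big(c\sum_j\tau_j|y_j|^2\Big)\le\exp\Big(C\sum_j|y_j|^2\Big)\le e^{C|\zeta|^2}.$$

By Markov's inequality, the event $\{G\succeq c_1I_m,\ \|s_\tau\|_*>\delta/2\}$ has negligible probability as well. ∎

We now replace the complex weight $e^{\alpha R}\,d\mathcal N$ by a probability measure on $\mathbb C^m$. Let $B$ be a Brownian motion in $\mathbb R^m$, and set

$$w_t:=\sqrt2\int_0^te^{-(t-t')}dB_{t'},\qquad T:=\lceil1/\omega\rceil,\qquad\mathcal G:=\Big\{\sup_{t\le T}\|w_t\|_*\le\delta\Big\}.$$

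The vector $w_t$ has the law of $\sqrt{1-e^{-2t}}\,\xi$, and $e^tw_t$ has independent symmetric increments. Lévy's maximal inequality, used once for each unit time interval, gives $\mathbb P(\mathcal G^c)\le2T\,\mathbb P(\|\xi\|_*>\delta/e)$, which is negligible. We write $\mathbb E^*$ for expectation conditional on $\mathcal G$.

On $\mathcal G$, define $Z_t:=w_t+u_t\in\mathbb C^m$ by

$$\dot u_t=-u_t+\alpha\nabla_zR(w_t+u_t,\zeta),\qquad u_0=0.\tag{3.5}$$

By (3.2) we have $|u_t|\le\delta/\sqrt\omega$, so the solution exists on $[0,T]$ and $\|Z_t\|_*\le2\delta$.

**Proposition 3.3.** *Let $f$ be holomorphic on $\mathcal D$, with $|f(0)|$ and $\sup_{\mathcal D}|\nabla f|$ at most $1/\omega$. Then, uniformly in $\alpha\in[0,1]$ and $\zeta\in\mathbb D$,*

$$\int\chi f\,e^{\alpha R(\cdot,\zeta)}\,d\mathcal N=\mathbb E^*[f(Z_T)]\,J(\alpha,\zeta)+\mathrm{negl}.$$

*Proof.* Write $F:=\alpha R(\cdot,\zeta)$. We extend the dynamics to all of $\mathbb C^m$, show that it almost preserves holomorphy, and then integrate by parts.

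*Extension.* The set $\mathcal D$ is convex, so $\nabla F$ is $\frac12$-Lipschitz on it. Extend it to $\mathbb C^m=\mathbb R^{2m}$ by Kirszbraun's theorem, and project its values onto the Euclidean ball of radius $\delta/\sqrt\omega$. Then convolve with a smooth radial probability density supported in the unit ball.

The resulting map $b$ is smooth with bounded derivatives of all orders. It is $\frac12$-Lipschitz, and $|b|\le\delta/\sqrt\omega$. By the mean value property, $b=\nabla F$ on $\{\|z\|_*<6\delta\}$. Extending and smoothing $f$ in the same way, without the projection, we may assume that $f$ is smooth and $\omega^{-1}$-Lipschitz on $\mathbb C^m$, with bounded derivatives of all positive orders. It is unchanged on $\{\|z\|_*<6\delta\}$.

Let $Z^z$ solve

$$dZ^z_t=\big(-Z^z_t+b(Z^z_t)\big)\,dt+\sqrt2\,dB_t,\qquad Z_0^z=z,$$

and put $f_t(z):=\mathbb Ef(Z^z_t)$. The noise is additive, so $f_t$ is smooth. With $z=x+iy$, it satisfies the backward equation

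$$\partial_tf_t=\Delta_xf_t+(\operatorname{Re}b-x)\cdot\nabla_xf_t+(\operatorname{Im}b-y)\cdot\nabla_yf_t.\tag{3.6}$$

Pathwise, $|Z_t^z-Z_t^{z'}|\le e^{-t/2}|z-z'|$. Hence $f_t$ is $\omega^{-1}e^{-t/2}$-Lipschitz.

*Approximate holomorphy.* We have

$$Z_t^z=e^{-t}z+w_t+\int_0^te^{-(t-t')}b(Z^z_{t'})\,dt'.$$

On $\mathcal G$, for $\|z\|_*<3\delta$ and $t\le T$, this gives $\|Z_t^z\|_*<5\delta$. The path then solves an ordinary differential equation with holomorphic right-hand side, so $z\mapsto f(Z^z_t)$ is holomorphic there. The event $\mathcal G$ does not depend on $z$. Differentiating under the expectation therefore gives

$$|(\nabla_y-i\nabla_x)f_t(z)|\le C\omega^{-1}\mathbb P(\mathcal G^c)\qquad(\|z\|_*<3\delta,\ t\le T).\tag{3.7}$$

*Partial integration.* At real points $s\in\operatorname{supp}\chi$, equation (3.6) reads

$$\partial_tf_t=\Delta_xf_t+(\nabla F-s)\cdot\nabla_xf_t+\operatorname{Im}\nabla F\cdot(\nabla_y-i\nabla_x)f_t.$$

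The first two terms, multiplied by $e^{F-|s|^2/2}$, form the divergence of $e^{F-|s|^2/2}\nabla_xf_t$. Thus

$$\frac d{dt}\int\chi f_te^F\,d\mathcal N=-\int\nabla\chi\cdot\nabla_xf_t\,e^F\,d\mathcal N+\int\chi\operatorname{Im}\nabla F\cdot(\nabla_y-i\nabla_x)f_t\,e^F\,d\mathcal N.$$

By (3.3), $e^F$ is moderate on $\operatorname{supp}\chi$. The first integral is negligible by Lemma 3.1, since $\nabla\chi=0$ for $\|s\|_*<\delta$. The second is negligible by (3.2) and (3.7). As $T$ is moderate,

$$\int\chi fe^F\,d\mathcal N=\int\chi f_Te^F\,d\mathcal N+\mathrm{negl}.$$

Since $|f_T(s)-f_T(0)|\le\omega^{-1}e^{-T/2}|s|$, we may replace $f_T(s)$ by $f_T(0)$ at negligible cost. Finally, $Z^0_T=Z_T$ on $\mathcal G$, and $f(Z_T^0)$ has moderate $L^2$ norm. Hence $f_T(0)=\mathbb E^*f(Z_T)+\mathrm{negl}$. As $J(\alpha,\zeta)$ is moderate, the claim follows. ∎

## 4. Proof of Main Results

*Proof of Theorem 1.1.* We use Proposition 3.3 twice, first to vary $\alpha$ and then to vary $\zeta$.

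*Step 1: the denominator.* Let $\zeta=0$. From (3.5) and (3.2), on $\mathcal G$,

$$|u_T|\le\int_0^Te^{-(T-t)/2}|\nabla R(w_t,0)|\,dt,\qquad|\nabla R(w_t,0)|^2\le CN(w_t).$$

Lemma 3.1 and Minkowski's inequality give

$$\mathbb E^*|u_T|^2+\mathbb E^*|\nabla R(w_T,0)|^2\le Cm\varepsilon.\tag{4.1}$$

The event $\mathcal G$ is invariant under $B\mapsto-B$, and $R(-s,0)=\overline{R(s,0)}$. So $\mathbb E^*R(w_T,0)$ is real, and by (3.3) it is $O(m\varepsilon)$. Moreover,

$$|R(Z_T,0)-R(w_T,0)|\le|u_T|\,|\nabla R(w_T,0)|+|u_T|^2.$$

Hence $A(\alpha):=\mathbb E^*R(Z_T,0)$ satisfies $|A(\alpha)|\le Cm\varepsilon$. Proposition 3.3 with $f=R(\cdot,0)$ and Lemma 3.1 give

$$\partial_\alpha J(\alpha,0)=A(\alpha)J(\alpha,0)+\mathrm{negl},\qquad J(0,0)=1+\mathrm{negl}.$$

The integrating factor and its inverse are moderate. Therefore

$$J(1,0)=\exp\Big(\int_0^1A(\alpha)\,d\alpha\Big)(1+\mathrm{negl}),$$

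and by Lemma 3.2 the same formula holds for $I(0)$. Since $I(0)\ge0$ and $\omega\le m\varepsilon$, we conclude that $I(0)>0$ and $|\log I(0)|\le Cm\varepsilon$. Proposition 2.1 now gives the existence of $P_n$ and $Z_n$, and part (c).

*Step 2: the numerator.* Let $\alpha=1$, and put

$$\mu(\zeta):=\mathbb E^*\big[(\partial_\zeta R)(Z_T,\zeta)\big].$$

The solution of (3.5) depends holomorphically on $\zeta$, and $\mathcal G$ does not depend on $\zeta$. So $\mu$ is holomorphic on $\mathbb D$. Proposition 3.3 with $f=\partial_\zeta R(\cdot,\zeta)$ gives

$$\partial_\zeta J(1,\zeta)=\mu(\zeta)J(1,\zeta)+\mathrm{negl}.$$

By (3.2), $|\int_0^\zeta\mu|\le C\delta^2|\zeta|/\sqrt\omega\le C\delta^4/\omega$. Thus $\exp(\pm\int_0^\zeta\mu)$ is moderate, and so is $1/J(1,0)$ by Step 1. Integrating along a segment and using Lemma 3.2 and Proposition 2.1, we find

$$\mathbb E_ne^{\zeta(W-\mathbb E_{n,\beta}W)}=e^{\Lambda(\zeta)},\qquad\Lambda(\zeta)=\frac{\sigma^2\zeta^2}2+\int_0^\zeta\mu+E(\zeta),\qquad\zeta\in\mathbb D,\tag{4.2}$$

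with $E$ negligible, so that $|E|\le\omega$. The function $E$ is holomorphic because the left-hand side is.

We now fix $\delta=\delta(K)$, put $\eta_0:=\delta^{16}$, and allow the constants to depend on $\delta$.

*Step 3: cumulants.* Let $Z'_t:=\partial_\zeta Z_t$. Differentiating (3.5) gives

$$\dot Z_t'=-Z_t'+\nabla_z^2R\,Z_t'+\nabla_z\partial_\zeta R,\qquad Z_0'=0.$$

By (3.2), $|Z_t'|\le1$. Therefore

$$\mu'(\zeta)=\mathbb E^*D^2R(Z_T,\zeta)\big[(0,1),(Z_T',1)\big]\tag{4.3}$$

is bounded by $1$ on $\mathbb D$. As $L\le2$, Cauchy's estimates give $|E'|+|E''|\le C\omega$ on $\frac12\mathbb D$. Hence $|\Lambda''|\le C$ there. Applying Cauchy's estimates to $\Lambda''$ proves the cumulant bounds, and also $|\Lambda'''|\le CL$ on $\frac14\mathbb D$.

In particular $v^2=\Lambda''(0)\le C$. If $v>0$, Taylor's formula gives, for real $|t|\le cv^3/L$,

$$\Big|\mathbb E_ne^{it(W-\mathbb E_nW)/v}-e^{-t^2/2}\Big|\le\frac{CL}{v^3}|t|^3e^{-t^2/4}.$$

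Esseen's smoothing inequality completes the proof of (a).

*Step 4: mean and variance.* Let $\zeta=0$. By (3.2) and (4.1),

$$|\mu(0)|\le\mathbb E^*\big(|\nabla R(w_T,0)|+|u_T|\big)\le C\sqrt{m\varepsilon}.$$

Also $\mathbb E^*|Z_T|_j^2\le C(\varepsilon+\omega m\varepsilon)\le C\sqrt\eta$. From (4.3), Lemma 2.2(a) and the Cauchy–Schwarz inequality,

$$|\mu'(0)|\le C\,\mathbb E^*\Big(\sum_j\ell_j^2|Z_T|_j^2\Big)^{1/2}\le C\eta^{1/4}.$$

By (4.2), $\mathbb E_nW-\mathbb E_{n,\beta}W=\mu(0)+E'(0)$ and $v^2-\sigma^2=\mu'(0)+E''(0)$. This proves (b). ∎

*Proof of Theorem 1.2.* Completing the square shows that the density of $P_{n,\mathrm{SC}}$ with respect to $P_{n,\beta}$ is proportional to $\exp(-\frac\gamma n|V-\mathbb E_{n,\beta}V|^2)$.

Take $X\sim P_{n,\beta}$ and adjoin $M$ independent centered Gaussian vectors $\xi_1,\dots,\xi_M$ with covariance $\frac n{2\gamma M}I_m$. Give them statistic $0$ and weight $0$, and impose the hard constraint

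$$V(X)+\sum_i\xi_i=\mathbb E_{n,\beta}V(X).$$

With its product law as reference measure, the enlarged system satisfies Assumptions 1–3 at inverse temperature $0$, with the same $K$. Its covariance matrix is the $\Sigma$ of the statement. For large $M$, the new coordinates do not affect $\varepsilon$ or $\omega$. Integrating them out shows that the $X$-marginal of its microcanonical ensemble is $P_{n,\mathrm{SC}}$. Theorem 1.1 gives the result. ∎

*Proof of Theorem 1.3.* Let $q:=\lceil4k^2/(r+1)^2\rceil\ge16$, and take disjoint index sets $B_1,\dots,B_q$ of size $k$. The coordinates are $x_0\in\mathbb R$ and $(x_j,y_j)\in\mathbb R\times\mathbb R^{r-1}$ for $j\in\bigcup_iB_i$, all with standard Gaussian reference measure. Let $g_j=x_j$. For $i=1,\dots,q$ impose

$$\sum_{j\in B_i}x_j^2+\frac{x_0^2-1}{\sqrt q}=k,\qquad\sum_{j\in B_i}x_jy_j=0.$$

Then $m=qr$ and $n=qk+1$, and Assumption 1 holds with $\beta=0$.

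Every $H$ is a standardized Gaussian quadratic form. Diagonalizing it gives uniform exponential tails and $|\mathbb Ee^{itH+iux_j}|\le(1+2t^2)^{-1/4}$. So Assumptions 2 and 3 hold with an absolute $K$.

The matrix $\Sigma$ is the direct sum of $2(kI_q+q^{-1}\mathbf 1\mathbf 1^T)$ and $kI_{q(r-1)}$. It follows that every $\Gamma_j$ has rank at most $r$ and norm at most $1/k$. Hence the system is balanced of rank $r$, with $\eta\le qr^2/k^2\le5$ and $m^3\asymp rn^2$. By symmetry, $\sigma=1$ for every unit $\lambda$.

In each block, the pair $(\rho,w)=(\sum x_j^2,\sum x_jy_j)$ has a bounded continuous density proportional to

$$\rho^{(k-r-1)/2}\,e^{-\rho/2-|w|^2/(2\rho)}\,\mathbf 1_{\{\rho>0\}}.$$

For $\rho>0$, the conditional law of the block depends continuously on this pair. Thus $P_n$ exists. Write $u:=x_0^2-1$ and $\rho(u):=k-u/\sqrt q$. Under $P_n$, the density of $x_0$ is proportional to $e^{\Psi(u)}$ on $\{\rho(u)>0\}$, where

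$$\Psi(u)=\frac{\sqrt q-1}2\,u+\frac{q(k-r-1)}2\log\rho(u),\qquad\Psi''(u)=-\frac{k-r-1}{2\rho(u)^2}\le-\frac1{16k}.$$

The maximum of $\Psi$ is attained at

$$u^*=\frac{\sqrt q}{\sqrt q-1}\big(\sqrt q\,(r+1)-k\big)\ge\max\{k,\sqrt q\},$$

and $\rho^*:=\rho(u^*)\in[k/2,k]$.

The range of $x_0$ has length at most $Cu^*$. The set of $x_0$ with $|u-u^*|\le1$ has length at least $c/\sqrt{u^*}$, and $\Psi\ge\Psi(u^*)-C$ there. For each fixed $t>0$, we obtain

$$P_n(|u-u^*|>tu^*)\le C(u^*)^{3/2}e^{-t^2u^*/32}\to0.$$

By symmetry, $x_0/\sqrt{u^*}$ converges in law to a uniform random sign. So the many constraints together push one coordinate far outside its canonical range.

Given $x_0$, the vector $(x_j)_{j\in B_1}$ is uniform on the sphere of radius $\sqrt{\rho(u)}$, and $\rho(u)/\rho^*\to1$ in probability. Therefore

$$\widetilde W:=\frac{x_0}{\sqrt{u^*}}+\frac1{\sqrt{\rho^*}}\sum_{j\in B_1}x_j$$

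converges in law to the sum of a random sign and an independent standard Gaussian. The limit has characteristic function $e^{-t^2/2}\cos t$, so it is not Gaussian.

The weight vector of $\widetilde W$ has squared norm in $[1,3]$ and entries $O(k^{-1/2})$. Normalizing it gives a unit vector $\lambda$ with $L\to0$. By the convergence of types theorem, no affine normalization of the corresponding $W$ converges to $\mathcal N(0,1)$. ∎

## References

[1] G. Aarts, E. Seiler and I.-O. Stamatescu. Complex Langevin method: When can it be trusted? *Phys. Rev. D* 81 (2010), 054508.

[2] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376 (1989), 251–260.

[3] M. S. Bartlett. The characteristic function of a conditional statistic. *J. London Math. Soc.* 13 (1938), 62–67.

[4] A. Barvinok and J. Hartigan. Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes. arXiv:0903.5223.

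[5] A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322.

[6] J. Cromwell and M. Venker. A central limit theorem for random variables under a constraint. arXiv:2611.08446.

[7] F. Gamboa and M. Venker. Limit theorems under several linear constraints. arXiv:2503.13361.

[8] L. Holst. Some conditional limit theorems in exponential families. *Ann. Probab.* 9 (1981), 818–830.

[9] Alexander Katsevich. Saddlepoint approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

[10] Alexander Katsevich and Anya Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

[11] J. R. Klauder. Coherent-state Langevin equations for canonical quantum systems with applications to the quantized Hall effect. *Phys. Rev. A* 29 (1984), 2036–2047.

[12] J. L. Lebowitz, J. K. Percus and L. Verlet. Ensemble dependence of fluctuations with application to machine computations. *Phys. Rev.* 153 (1967), 250–254.

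[13] J. L. Lebowitz, B. Pittel, D. Ruelle and E. R. Speer. Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory Ser. A* 141 (2016), 147–183.

[14] G. Parisi. On complex probabilities. *Phys. Lett. B* 131 (1983), 393–395.

[15] Y. Tang and N. Reid. Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012), 389–434.
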